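# Mapping the Order Dependence of Monotone Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *monotone* learner never retracts a correct element of a conjecture. Doskoč and Kötzing showed that such learners depend on the order of their data. They lose power if they must answer all inputs of the same content and length with one hypothesis, even when only semantic convergence is required.

We determine how much of the order is needed. For every $k\ge1$, allowing $k+1$ hypotheses for such inputs gives strictly more power than allowing $k$, and a single class defeats every finite $k$. These separations persist under any fixed number of anomalies and relative to almost every oracle. They are sharp: any computable non-decreasing bound which tends to infinity restores the full power, and so does an unbounded finite number of anomalies. We also characterize the oracles which make the order dispensable.

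## 1. Introduction

In *language learning in the limit* (Gold, 1967), a computable learner reads a *text*, an infinite list of the elements of an unknown computably enumerable (c.e.) set. After each datum it conjectures an index for that set. An *explanatory* learner ($\mathbf{Ex}$) must settle on one correct index. A *behaviourally correct* learner ($\mathbf{Bc}$) may keep changing its index, provided that almost all of its conjectures are correct (Case and Lynes, 1982; Osherson and Weinstein, 1982). The variants $\mathbf{Bc}^a$ and $\mathbf{Bc}^*$ tolerate, respectively, at most $a$ and finitely many errors in each of these conjectures.

A learner is *monotone* ($\mathbf{Mon}$) if every element of the target which appears in a conjecture stays in all later ones (Jantke, 1991; Wiehagen, 1991). We ask what such a learner has to know about the order of its input. A *Gold-style* learner ($\mathbf G$) sees the entire input sequence. A *partially set-driven* learner ($\mathbf{Psd}$) sees only its content and its length.

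Often the two are equally powerful. This holds for unrestricted explanatory learning (Schäfer-Richter, 1984; Fulk, 1990) and for strongly monotone behaviourally correct learning, where no element at all may be retracted (Kötzing and Schirneck, 2016). For indexed families, Lange and Zeugmann (1996) identified monotone learning as an exception, in a setting where the admissible hypothesis spaces matter; see also Berger et al. (2020). The work closest to ours is that of Doskoč and Kötzing (2020), who admit arbitrary c.e. indices. With brackets denoting the collection of learnable classes, their main result (Theorem 7 there) is
$$[\mathbf{TxtGMonEx}]\setminus[\mathbf{TxtPsdMonBc}]\neq\emptyset. \tag{1}$$
They later completed the maps of behaviourally correct learning for different forms of data presentation (Doskoč and Kötzing, 2022).

Separation (1) shows that some information on the order is needed, but not how much. On the languages used in its proof, a single bit suffices. To measure the amount, we say that a learner has *width* at most $k$, written $\mathbf{Psd}_k$, if it outputs at most $k$ hypotheses on the sequences of any given content and length. Width one means partially set-driven. Width $2^b$ covers every partially set-driven learner which is also given $b$ bits computed from the whole input sequence.

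In Section 3.1 we prove our main result, Theorem 6. For all $k\geq1$,
$$[\mathbf{TxtPsd}_{k+1}\mathbf{MonEx}]\setminus\bigcup_{a\in\mathbb N}[\mathbf{TxtPsd}_k\mathbf{MonBc}^a]\neq\emptyset,$$
and one class in $[\mathbf{TxtGMonEx}]$ lies outside all the collections $[\mathbf{TxtPsd}_k\mathbf{MonBc}^a]$. The case $k=1$, $a=0$ gives (1). We know of no earlier result for $k\ge2$.

In Section 3.2 we show that the theorem is sharp. Any computable, non-decreasing, unbounded width suffices (Theorem 7), and the hierarchy collapses for $\mathbf{Bc}^*$ (Theorem 9). Each of our witnesses is an indexed family together with one further language, and indexed families alone cannot serve (Theorem 10). Figure 1 shows the resulting map.

$$
\begin{gathered}
\mathbf{MonBc}:\qquad \mathbf{Psd}=\mathbf{Psd}_1\subsetneq\mathbf{Psd}_2\subsetneq\mathbf{Psd}_3\subsetneq\cdots\subsetneq\bigcup_k\mathbf{Psd}_k\subsetneq\mathbf{Psd}_g=\mathbf G\\
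\mathbf{MonBc}^*:\qquad \mathbf{Psd}=\mathbf G
\end{gathered}
$$

*Figure 1: Learning power of monotone learners by width. Here $g\geq 1$ is any computable, non-decreasing, unbounded function of the number of distinct data.*

In Section 3.3 we characterize the oracles which overcome (1). The same oracles overcome each of our separations (Theorem 11). They include the halting problem but no incomplete c.e. set, and they have measure zero. Some of them do not compute the halting problem. Section 4 concludes the paper.

## 2. Language Learning in the Limit

This section fixes notation and collects the tools used later. For computability theory we refer to Soare (1987).

### 2.1 Preliminaries

We write $W_e$ for the $e$-th c.e. set and $W_e^t$ for its finite part enumerated within $t$ steps. Cardinalities take values in $\mathbb N\cup\{\infty\}$. The computable function $\mathrm{ind}$ returns an index for a given finite set. We fix a computable pairing bijection $\langle\cdot,\cdot\rangle$ with first projection $\pi_1$. We write $U\subseteq^*V$ if $U\setminus V$ is finite. For natural numbers, "almost all" means all but finitely many. A *language* is a c.e. set, and an *indexed family* is a uniformly decidable sequence of languages.

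Sequences have entries in $\mathbb N\cup\{\#\}$, where $\#$ is a pause. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. The *type* of a finite sequence $\sigma$ is the pair $(\mathrm{content}(\sigma),|\sigma|)$. We write $\sigma\subseteq\tau$ for the prefix relation and $\sigma\tau$ for concatenation. We fix a computable list $\sigma_0,\sigma_1,\ldots$ of all finite sequences, with $\sigma_0$ empty. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$.

A *learner* is a partial computable function $h$ from finite sequences to $\mathbb N$. Let $T$ be a text for $L$ on whose prefixes $h$ is defined, and put $H_n=W_{h(T[n])}$. We use the restrictions
$$
\begin{aligned}
\mathbf{Ex}&:\ \text{there is $e$ with $W_e=L$ and $h(T[n])=e$ for almost all $n$},\\
\mathbf{Bc}^a&:\ |H_n\mathbin\triangle L|\le a\text{ for almost all }n,\\
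\mathbf{Bc}^*&:\ H_n\mathbin\triangle L\text{ is finite for almost all }n,\\
\mathbf{Mon}&:\ H_n\cap L\subseteq H_m\text{ whenever }n\le m.
\end{aligned}
$$
Here $a\in\mathbb N$ and $\mathbf{Bc}=\mathbf{Bc}^0$. Juxtaposition denotes conjunction. We say that $h$ *$\delta$-learns* a class $\mathcal L$ if, on every text for a member of $\mathcal L$, it is defined on all prefixes and satisfies $\delta$. The collection of classes learnable in this way is $[\mathbf{TxtG}\delta]$.

For $g\colon\mathbb N\to\mathbb N\setminus\{0\}$, a learner has *width at most $g$* if it takes at most $g(|D|)$ values on the sequences of each type $(D,t)$. Restricting to such learners gives $[\mathbf{TxtPsd}_g\delta]$. A number $k$ stands for the constant function. Then $[\mathbf{TxtPsd}_1\delta]$ is the usual $[\mathbf{TxtPsd}\delta]$: given $(D,t)$, run a learner of width one on all sequences of that type and return the first value found.

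A superscript $A$, as in $[\mathbf{TxtPsd}\delta]^A$, gives the learner access to the oracle $A$. Its hypotheses remain ordinary c.e. indices.

We use the following classical results.

- *Ramsey's theorem.* If the $k$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $k$-element subsets coloured alike.
- *The recursion theorem.* Call a total function $f$ *fixed-point free* if $W_{f(j)}\ne W_j$ for all $j$. No computable function is fixed-point free.
- *Arslanov's completeness criterion.* A c.e. set which computes a fixed-point-free function is Turing complete.
- *The Operator Recursion Theorem* (Case, 1974). Suppose sets $V_y$ are enumerated effectively from $y$ and the values of a function $q$. Then there is a total computable $q$ with $W_{q(y)}=V_y$ for all $y$.

### 2.2 Normal Forms for Monotone Learners

Gold-style learners can be made total by postponing their hypotheses. We need the following case of a theorem on delayable restrictions.

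**Theorem 1** (Kötzing and Palenta, 2016). *For $\delta\in\{\mathbf{Ex},\mathbf{Bc},\mathbf{Bc}^*\}$, every class in $[\mathbf{TxtGMon}\delta]$ is $\mathbf{Mon}\delta$-learned by a total learner.*

A conjecture of a monotone learner can be cleared of wrong elements without losing correct ones. For a total learner $h$ and a finite set $D$, let
$$X(\sigma,D,t)=\bigcap\{W_{h(\sigma\tau)}\mid \mathrm{content}(\tau)\subseteq D,\ |\tau|\le t\}.$$
This is a finite intersection, so an index for it is computable from $\sigma$, $D$ and $t$. Taking $\tau$ empty shows that $X(\sigma,D,t)\subseteq W_{h(\sigma)}$.

**Lemma 2.** *Let the total learner $h$ $\mathbf{MonBc}$-learn $L$, and let $\mathrm{content}(\sigma)\subseteq L$.*

*(a) For all finite $D\subseteq L$ and all $t$, we have $X(\sigma,D,t)\cap L=W_{h(\sigma)}\cap L$.*

*(b) For every text $T$ for $L$ and almost all $t$, we have $X(\sigma,\mathrm{content}(T[t]),t)\subseteq L$.*

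*The same holds for $\mathbf{MonBc}^*$, with $\subseteq^*$ in the conclusion of (b).*

**Proof.** Each $\sigma\tau$ in the intersection begins a text for $L$, so monotonicity gives (a). For (b), take $\tau=T[t]$ and use that $\sigma T$ is a text for $L$. ∎

## 3. Studying the Width of Monotone Learners

We first prove the hierarchy, then show that it is sharp, and finally turn to oracles. All separations use the following classes.

Split the even numbers into *rows* $R_j=\{r_{j,i}\mid i\in\mathbb N\}$, where $r_{j,i}=2\langle j,i\rangle$. Code each finite set $F$ by the odd number $z_F=1+2\sum_{x\in F}2^x$. Let
$$B=\{r_{j,i}\mid j,i\in\mathbb N,\ i\le |W_j|\}.$$
This set is c.e. and meets every row.

Let $k\in\{1,2,\ldots\}\cup\{\infty\}$, and let $F$ be a finite set of even numbers. Row $j$ is *$k$-open* in $F$ if $F$ meets $R_j$ and meets fewer than $\min(k,j+1)$ of the rows $R_{j'}$ with $j'>j$. The set $F$ is *$k$-admissible* if every element of $F\setminus B$ lies in a row which is $k$-open in $F$. Define
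$$\mathcal L_k=\{B\}\cup\{R_j\mid j\in\mathbb N\}\cup\{F\cup\{z_F\}\mid F\text{ is $k$-admissible}\}.$$
Then $\mathcal L_k\subseteq\mathcal L_\infty$. Since admissibility is a c.e. property of $F$, the class $\mathcal L_k\setminus\{B\}$ is an indexed family.

The combination of rows, a language cutting across them, and finite languages which prevent retractions is taken from the proof of (1) by Doskoč and Kötzing (2020). There, only the highest row seen plays the role of an open row. Keeping several rows open is what will force a large width.

### 3.1 Monotone Learning with Bounded Width

To learn $\mathcal L_k$, it suffices to know which open row, if any, contains the first datum.

**Lemma 3.** *Each $\mathcal L_k$, including $\mathcal L_\infty$, is $\mathbf{MonEx}$-learned by a total learner which changes its mind at most twice after the first datum. For finite $k$, this learner has width at most $k+1$.*

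**Proof.** Let $b$ be an index for $B$, and compute indices $e_j$ for the rows $R_j$. For $\sigma$ with content $D$, put
$$h(\sigma)=\begin{cases}
\mathrm{ind}(\emptyset),&\text{if }D=\emptyset,\\
\mathrm{ind}(F\cup\{z_F\}),&\text{else, if $D$ has a least odd element $z_F$},\\
e_j,&\text{else, if the first number in $\sigma$ is in $R_j$ and row $j$ is $k$-open in $D$},\\
b,&\text{otherwise.}
\end{cases}$$
At most $k$ rows are $k$-open in $D$, which gives the bound on the width. A row which is met by $D$ and is not open in $D$ is not open in any superset of $D$. We distinguish three kinds of targets.

*Case 1: the target is $R_j$.* From the first datum on, the hypothesis is $e_j$.

*Case 2: the target is $B$.* Since $B$ meets every row, the row $R_j$ of the first datum eventually ceases to be open. The conjectures are $\emptyset,R_j,B$ in this order, which is monotone.

*Case 3: the target is $L=F\cup\{z_F\}$.* Apart from repetitions, the conjectures form a subsequence of $\emptyset,R_j,B,L$ for some $j$, and they end with $L$. Only a change from $R_j$ to $B$ could violate monotonicity. If this change occurs, then row $j$ is not $k$-open in $F$. Admissibility then gives $R_j\cap L\subseteq B$. ∎

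The next lemma is the combinatorial core of the paper and uses no computability. A learner which overgeneralizes in a row must keep the wrong elements while that row is open. We record the highest open row in which it is wrong, which gives $k+1$ possibilities, including "none". A learner of width $k$ has to omit one of them. Ramsey's theorem yields a text along which the same possibility is always omitted, and the learner can never get past it. Sliding a window along a homogeneous set is familiar from the colouring of shift graphs (Erdős and Hajnal, 1968).

Write $\rho_{j,n}$ for the sequence $(r_{j,0},\ldots,r_{j,n})$.

**Lemma 4.** *Let $k\geq1$ and $a$ be finite. Let $h$ be a partial function, not necessarily computable, which $\mathbf{MonBc}^a$-learns $\mathcal L_k$. Suppose that, for each type $(D,t)$ with $D\subseteq B$, the sequences $\sigma$ of that type yield at most $k$ different sets $W_{h(\sigma)}$. Then almost all $j$ satisfy*
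$$|(W_{h(\rho_{j,n})}\cap R_j)\setminus B|\le a\quad\text{for all }n\le|W_j|. \tag{2}$$

**Proof.** Suppose that the set $J$ of all $j\ge k$ violating (2) is infinite. For each $j\in J$, choose a sequence $\rho_j=\rho_{j,n}$ with $n\le|W_j|$ and a set
$$E_j\subseteq(W_{h(\rho_j)}\cap R_j)\setminus B\qquad\text{with }|E_j|=a+1.$$
The content of $\rho_j$ is a non-empty subset of $B\cap R_j$. Define
$$C_m=\{r_{j,i}\in B\mid j,i<m\}\cup\bigcup_{j\in J,\ j<m}\mathrm{content}(\rho_j).$$
These finite sets increase with $m$ and have union $B$. Moreover, $C_m$ meets only rows below $m$.

For $u=\{j_1<\dots<j_k\}\subseteq J$, put
$$D_u=C_{j_1}\cup\bigcup_{i=1}^k\mathrm{content}(\rho_{j_i}),\qquad t_u=\sum_{m\le j_k+1}|C_m|.$$
A *$u$-sequence* is a sequence of type $(D_u,t_u)$. Each one begins a text for $B$, so $h$ is defined on it. We need three facts.

**(A)** *Some $u$-sequence extends $\rho_{j_k}$.* We have $D_u\subseteq C_{j_k+1}$, so $t_u\ge|D_u|$. As $\rho_{j_k}$ has no repetitions, we can append the missing elements of $D_u$ and then pauses.

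**(B)** *Let $v=\{j_2,\ldots,j_{k+1}\}$, where $j_{k+1}\in J$ and $j_{k+1}>j_k$. Then every $u$-sequence extends to a $v$-sequence.* Since $C_{j_1}\cup\mathrm{content}(\rho_{j_1})\subseteq C_{j_2}$, we have $D_u\subseteq D_v$. Also, $t_v-t_u\ge|C_{j_{k+1}+1}|\ge|D_v|$.

**(C)** *If $\tau$ is a $u$-sequence, $\sigma\subseteq\tau$ and $j\in u$, then $W_{h(\sigma)}\cap R_j\subseteq W_{h(\tau)}$.* Let $x\in W_{h(\sigma)}\cap R_j$ and $F=D_u\cup\{x\}$. This set meets at most $k-1$ rows above row $j$. As $j\geq k$, row $j$ is $k$-open in $F$. Since $F\setminus B\subseteq\{x\}$, the set $F$ is $k$-admissible. Thus $\tau$ begins a text for $F\cup\{z_F\}\in\mathcal L_k$, and monotonicity gives $x\in W_{h(\tau)}$.

Define the *rank* of a $u$-sequence $\tau$ as the largest $i\in\{1,\ldots,k\}$ with $E_{j_i}\subseteq W_{h(\tau)}$, and as $0$ if there is no such $i$. For fixed $u$, the rank depends only on the set $W_{h(\tau)}$. Hence at most $k$ of the $k+1$ ranks occur. Rank $k$ occurs by (A) and (C). Colour $u$ with the least rank which does not occur. This colour lies in $\{0,\ldots,k-1\}$.

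By Ramsey's theorem, there are $j_1<j_2<\cdots$ in $J$ all of whose $k$-element subsets have the same colour $c$. Let $u_s=\{j_{s+1},\ldots,j_{s+k}\}$. Choose a $u_0$-sequence $\tau_0$ of rank $k$. Using (B), extend each $\tau_s$ to a $u_{s+1}$-sequence $\tau_{s+1}$.

We show by induction that every $\tau_s$ has rank greater than $c$. This holds for $\tau_0$. Suppose $\tau_s$ has rank $i>c$. Then $\tau_{s+1}$ has rank at least $i-1$. For $i=1$ this is trivial. For $i\ge2$, the number $j_{s+i}$ is the $(i-1)$-th element of $u_{s+1}$, and (C) gives $E_{j_{s+i}}\subseteq W_{h(\tau_{s+1})}$. So the rank of $\tau_{s+1}$ is at least $c$. It cannot equal $c$, because $u_{s+1}$ has colour $c$. This completes the induction.

In particular, all these ranks are positive, so each $W_{h(\tau_s)}$ contains $a+1$ elements outside $B$. On the other hand, $C_{j_{s+1}}\subseteq D_{u_s}\subseteq B$ for all $s$, so $\bigcup_s\tau_s$ is a text for $B$. Thus $h$ does not $\mathbf{Bc}^a$-learn $B$, a contradiction. ∎

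A learner satisfying (2) generalizes in every row, yet avoids running far past the point where $B$ leaves the row. We isolate this ability, since it will also characterize the helpful oracles.

**Definition.** A total function $p\colon\mathbb N^2\to\mathbb N$ is an *extrapolator* if, for every $j$,

- **(P1)** $|W_{p(j,n)}|\le|W_j|$ for all $n\le|W_j|$, and
- **(P2)** $W_{p(j,n)}$ is infinite for some $n$.

**Lemma 5.** *If a partial $A$-computable function satisfies the hypotheses of Lemma 4, then $A$ computes an extrapolator. Every extrapolator computes a fixed-point-free function.*

**Proof.** Let $h$ be such a function. It is defined on every $\rho_{j,n}$, because $R_j\in\mathcal L_k$. Let $p(j,n)$ be an index which enumerates $W_{h(\rho_{j,n})}\cap R_j$ but omits the first $a+1$ distinct elements found. Then $p$ is $A$-computable. Since $h$ $\mathbf{Bc}^a$-learns $R_j$, the set $W_{p(j,n)}$ is infinite for almost all $n$.

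If $W_j$ is infinite, (P1) is trivial. If $W_j$ is finite and $j$ satisfies (2), then for $n\le|W_j|$ we have
$$|W_{h(\rho_{j,n})}\cap R_j|\le|B\cap R_j|+a=|W_j|+1+a,$$
which gives (P1). By Lemma 4, only finitely many $j$ remain, each with $W_j$ finite. For these, reset $p(j,n)$ to $\mathrm{ind}(\emptyset)$ for all $n\le|W_j|$. This finite change yields an extrapolator.

Now let $p$ be any extrapolator. Given $j$, search for $n$ with $|W_{p(j,n)}|>n$. The search succeeds by (P2), and $n\ne|W_j|$ by (P1). Mapping $j$ to $\mathrm{ind}(\{0,\ldots,n-1\})$ therefore defines a fixed-point-free function. ∎

We obtain the main result.

**Theorem 6.** *For every finite $k\ge1$,*
$$\mathcal L_k\in[\mathbf{TxtPsd}_{k+1}\mathbf{MonEx}]\setminus\bigcup_{a\in\mathbb N}[\mathbf{TxtPsd}_k\mathbf{MonBc}^a].$$
*Furthermore,*
$$\mathcal L_\infty\in[\mathbf{TxtGMonEx}]\setminus\bigcup_{k\geq 1,\ a\in\mathbb N}[\mathbf{TxtPsd}_k\mathbf{MonBc}^a].$$

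**Proof.** Lemma 3 gives the positive statements. By Lemma 5, a $\mathbf{MonBc}^a$-learner of width at most $k$ for $\mathcal L_k$ would yield a computable fixed-point-free function, contradicting the recursion theorem. The negative statement for $\mathcal L_\infty$ follows from $\mathcal L_k\subseteq\mathcal L_\infty$. ∎

Lemma 4 counts sets rather than indices, and only on data from $B$. Thus, for every $\mathbf{MonBc}^a$-learner of $\mathcal L_\infty$, the number of *semantically* different conjectures per type is unbounded already on the single language $B$. In particular, it does not help to let the finite bound depend on the target.

### 3.2 Monotone Learning with Unbounded Width or Anomalies

We now show that Theorem 6 is best possible in three respects. First, the width may grow as slowly as any computable rate. The learner keeps only a short prefix of its input and cleans the corresponding conjecture with Lemma 2.

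**Theorem 7.** *Let $g\geq1$ be computable and non-decreasing. Then $[\mathbf{TxtPsd}_g\mathbf{MonBc}]=[\mathbf{TxtGMonBc}]$ if and only if $g$ is unbounded.*

**Proof.** For bounded $g$, apply Theorem 6. Let $g$ be unbounded, and let $h$ $\mathbf{MonBc}$-learn $\mathcal L$. By Theorem 1, we may assume that $h$ is total. Given $\sigma$ of type $(D,t)$, let $\rho$ be the longest prefix of $\sigma$ among $\sigma_0,\ldots,\sigma_{g(|D|)-1}$. Output an index, computed from $(\rho,D,t)$, for
$$D\cup X(\rho,D,t).$$
This learner has width at most $g$.

Consider a text for $L\in\mathcal L$. Along it, both $D$ and $\rho$ only grow. By Lemma 2(a), the conjecture meets $L$ in $D\cup(W_{h(\rho)}\cap L)$, so the learner is monotone.

If $L$ is infinite, then $|\rho|$ tends to infinity. Eventually $W_{h(\rho)}=L$, and then $X(\rho,D,t)=L$. If $L$ is finite, then eventually $D=L$ and $\rho$ is constant. Lemma 2(b) then gives $X(\rho,D,t)\subseteq L$ for almost all $t$. In both cases almost all conjectures equal $L$. ∎

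For the remaining simulations, we take the union of the cleaned conjectures over all orders. Taking such unions is the strategy of Kötzing and Schirneck (2016) for strongly monotone learners. It is insufficient here: each term eventually becomes clean, but new terms may keep introducing errors. The next lemma adds a filter which stops almost all of them from doing so.

**Lemma 8.** *Let the total learner $h$ $\mathbf{MonBc}$-learn $\mathcal L$, and write $K_s=W_{h(\sigma_s)}$. Suppose that $A$ computes, from $s$ and a finite set $D$, an index for a set $Y(s,D)$ with the following properties for all $L\in\mathcal L$.*

- **(Y1)** *If $D\subseteq D'$, then $Y(s,D)\subseteq Y(s,D')$.*
- **(Y2)** *For almost all $s$, every finite $D\subseteq L$ satisfies $Y(s,D)\subseteq L$.*
- **(Y3)** *If $K_s=L$, then $L\subseteq Y(s,D)$ for some finite $D\subseteq L$.*

*Then $\mathcal L\in[\mathbf{TxtPsdMonBc}]^A$. The same holds with $\mathbf{Bc}^*$ in place of $\mathbf{Bc}$, if (Y2) only requires $Y(s,D)\subseteq^*L$ and the conclusion of (Y3) holds for every $s$.*

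**Proof.** On input of type $(D,t)$, conjecture
$$H(D,t)=\bigcup_{s\le t,\ \mathrm{content}(\sigma_s)\subseteq D}\bigl(X(\sigma_s,D,t)\cap Y(s,D)\bigr).$$
An index for this set is $A$-computable. Consider a text for $L\in\mathcal L$. By Lemma 2(a), the term for $s$ meets $L$ in $K_s\cap L\cap Y(s,D)$. This set grows along the text by (Y1), and no term ever leaves the union. Hence the learner is monotone.

By (Y2), the terms for almost all $s$ are subsets of $L$ at all times. By Lemma 2(b), each of the finitely many other terms is a subset of $L$ from some time on. So eventually $H(D,t)\subseteq L$.

Choose $s$ with $\mathrm{content}(\sigma_s)\subseteq L$ and $K_s=L$. By (Y3), (Y1) and Lemma 2(a), the term for $s$ eventually contains $L$. So eventually $H(D,t)=L$.

For $\mathbf{Bc}^*$, monotonicity is proved in the same way. Since $H(D,t)$ has finitely many terms, the argument above gives $H(D,t)\subseteq^*L$ from some time on. Choose $s$ with $\mathrm{content}(\sigma_s)\subseteq L$ and $K_s\mathbin\triangle L$ finite. Its term eventually contains $K_s\cap L$, so eventually $L\subseteq^*H(D,t)$. ∎

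Our first application shows that the number of anomalies in Theorem 6 has to be bounded.

**Theorem 9.** $[\mathbf{TxtPsdMonBc}^*]=[\mathbf{TxtGMonBc}^*]$.

**Proof.** Take a total learner by Theorem 1, and apply Lemma 8 without an oracle to the uniformly c.e. sets
$$Y(s,D)=\{x\mid\text{for all }e\le s,\text{ if }D\subseteq W_e^x\text{ then }x\in W_e\}.$$
Property (Y1) is immediate. If $L=W_e$, $s\ge e$ and $D\subseteq L$, then $D\subseteq W_e^x$ for almost all $x$. Hence $Y(s,D)\subseteq^*L$, which is (Y2).

For (Y3), given $s$, let $D\subseteq L$ contain an element of $L\setminus W_e$ for each $e\le s$ with $L\not\subseteq W_e$. For $e\le s$, the inclusion $D\subseteq W_e$ then implies $L\subseteq W_e$. Thus $L\subseteq Y(s,D)$. ∎

Our second application shows that the language $B$ cannot be left out. Doskoč and Kötzing (2020) recall that monotone learners of indexed families can ignore the order when the hypothesis space is chosen freely. The following is the counterpart of that fact for c.e. indices and semantic convergence. Intersections of consistent languages of small index are also used in language generation (Charikar and Pabbaraju, 2025).

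**Theorem 10.** *Every class in $[\mathbf{TxtGMonBc}]$ which is contained in an indexed family belongs to $[\mathbf{TxtPsdMonBc}]$.*

**Proof.** Let $(L_e)_{e\in\mathbb N}$ be the family. Apply Theorem 1 and Lemma 8 with
$$Y(s,D)=\bigcap\{L_e\mid e\le s,\ D\subseteq L_e\},$$
where the empty intersection is $\mathbb N$. An index for this set is computable, and (Y1) is immediate. For $L=L_e$, property (Y2) holds for all $s\geq e$. For (Y3), let $D\subseteq L$ contain an element of $L\setminus L_e$ for each $e\le s$ with $L\not\subseteq L_e$. ∎

### 3.3 Monotone Learning with Oracles

Lemma 5 shows that an extrapolator is needed to overcome any one of our separations. Conversely, an extrapolator makes the order dispensable for every class in $[\mathbf{TxtGMonBc}]$.

**Theorem 11.** *For every oracle $A$, the following are equivalent.*

1. *$A$ computes an extrapolator.*
2. *$[\mathbf{TxtGMonBc}]\subseteq[\mathbf{TxtPsdMonBc}]^A$.*
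3. *$[\mathbf{TxtGMonEx}]\subseteq[\mathbf{TxtPsdMonBc}]^A$.*
4. *$\mathcal L_k\in[\mathbf{TxtPsd}_k\mathbf{MonBc}^a]^A$ for some finite $k\ge1$ and some $a\in\mathbb N$.*

**Proof.** Statement 2 implies 3 trivially, 3 implies 4 by Lemma 3, and 4 implies 1 by Lemma 5.

To derive 2 from 1, let $p$ be an $A$-computable extrapolator, and let the total learner $h$ $\mathbf{MonBc}$-learn $\mathcal L$. We construct the sets required by Lemma 8. Uniformly in $s$, enumerate $K_s$ without repetitions as $y^s_0,y^s_1,\ldots$; this list may be finite. Choose a computable function $c$ with
$$W_{c(s,e)}=\{i\mid y^s_0,\ldots,y^s_i\text{ exist and belong to }W_e\}.$$
Each of these sets is an initial segment of $\mathbb N$.

Let $Y(s,D)$ consist of $D$ and all $y^s_i$ with the following property: for every $e\le s$ there is $n\le|D|$ such that
$$y^s_0,\ldots,y^s_{n-1}\text{ exist and belong to }D,\qquad\text{and}\qquad i<|W_{p(c(s,e),n)}|.$$
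Once the finitely many relevant values of $p$ are known, this condition is c.e. Hence $A$ computes an index for $Y(s,D)$. Property (Y1) is immediate.

For (Y2), let $L=W_e$, $s\ge e$ and $D\subseteq L$. Let $y^s_i\in Y(s,D)\setminus D$, and let $n$ be its witness for this $e$. Then $n\le|W_{c(s,e)}|$. By (P1),
$$i<|W_{p(c(s,e),n)}|\le|W_{c(s,e)}|.$$
Thus $i\in W_{c(s,e)}$, and so $y^s_i\in L$.

For (Y3), let $K_s=L$. If $L$ is finite, take $D=L$. Otherwise, use (P2) to choose, for each $e\le s$, a number $n_e$ with $W_{p(c(s,e),n_e)}$ infinite. Then $D=\{y^s_i\mid i<\max_{e\le s}n_e\}$ satisfies $L\subseteq Y(s,D)$. ∎

Next we locate these oracles among the Turing degrees. Part (b) below is a majority-vote argument in the style of Sacks (1963). Together with Theorem 11, it shows that Theorem 6 holds against learners with a random oracle, with probability one.

**Theorem 12.** *(a) A c.e. set computes an extrapolator if and only if it is Turing complete.*

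*(b) The set of oracles which compute an extrapolator has Lebesgue measure zero.*

**Proof.** (a) The halting problem decides whether $n\le|W_j|$. Let $p(j,n)=j$ in that case, and let $p(j,n)$ be an index for $\mathbb N$ otherwise. This is an extrapolator. The converse follows from Lemma 5 and Arslanov's criterion.

(b) Suppose not. Then, for some oracle machine $\Phi$, the Borel set
$$\mathcal G=\{A\mid\Phi^A\text{ is an extrapolator}\}$$
has positive measure. By the Lebesgue density theorem, we may build a finite prefix of the oracle into $\Phi$ and assume that $\mathcal G$ has measure greater than $1/2$. The sets
$$\mathcal O_{j,v}=\{A\mid\text{for some }n\le v,\ \Phi^A(j,n)\text{ is defined and }|W_{\Phi^A(j,n)}|>v\}$$
are effectively open, uniformly in $j$ and $v$. Their measures can therefore be computably approximated from below.

By (P2), for each $j$, every $A\in\mathcal G$ lies in $\mathcal O_{j,v}$ for almost all $v$. So, given $j$, we can effectively find $v$ such that $\mathcal O_{j,v}$ has measure greater than $1/2$. This set meets $\mathcal G$, and (P1) gives $v\ne|W_j|$. Mapping $j$ to $\mathrm{ind}(\{0,\ldots,v-1\})$ defines a computable fixed-point-free function, a contradiction. ∎

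Theorem 12 might suggest that the oracles of Theorem 11 are just those which compute the halting problem. Our last result shows that they are not. Its proof adapts the idea of forcing with bushy trees, which goes back to Kumabe (see Khan and Miller, 2017). The additional device is an index whose enumeration stops once that index turns out to be useful to the machine we diagonalize against.

**Theorem 13.** *For every set $S$ which is not c.e., there is an extrapolator relative to which $S$ is not c.e. In particular, some extrapolator does not compute the halting problem.*

**Proof.** A *node* is a finite sequence of pairs of numbers whose first components increase strictly. We build an infinite such sequence $Z=((n_s,e_s))_{s\in\mathbb N}$. It computes the function $p$ with $p(\pi_1(s),n_s)=e_s$ for all $s$, and with value $\mathrm{ind}(\emptyset)$ elsewhere. Let $V_i^Z$ be the $i$-th set c.e. in $Z$. For a node $\beta$, let $V_i^\beta$ be the part enumerated using only the entries of $\beta$.

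*Conditions.* A *move* at a node $\beta$ is a pair $(n,d)$ in which $n$ exceeds all first components in $\beta$. Its *interval* is
$$I(n,d)=\{n\}\cup\{v\in\mathbb N\mid n\le v<|W_d|\}.$$
Consider a tuple $(\alpha,\theta,m,C)$, where $\alpha$ is a node, $\theta$ is a total computable function, $m\geq1$, and $C$ assigns to each node a set of at most $m$ numbers. The map $C$ need not be computable.

A move $(n,d)$ at $\beta$ is *legal* if $I(n,d)\cap C(\beta)=\emptyset$. It leads to the node $\beta^\frown(n,\theta(\beta,n,d))$. A node is *reachable* if finitely many legal moves lead from $\alpha$ to it. The tuple is a *condition* if
$$W_{\theta(\beta,n,d)}=W_d\quad\text{for every legal move $(n,d)$ at a reachable node $\beta$}.$$
One condition *refines* another if all its reachable nodes are reachable for the other. Replacing $\alpha$ by a reachable node gives a refinement.

We construct a sequence of conditions, each refining the previous one, and let $Z$ be the union of their nodes $\alpha$.

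*Ensuring (P1).* Start with $\alpha$ empty, $\theta(\beta,n,d)=d$, $m=1$ and
$$C(\beta)=\{|W_{\pi_1(|\beta|)}|\}\cap\mathbb N.$$
Legality rules out $n_s\le|W_{\pi_1(s)}|<|W_{e_s}|$. Hence $p$ will satisfy (P1).

*Ensuring (P2) for $j$.* For any condition, every node has a legal move $(n,d)$ with $W_d=\mathbb N$, since $n$ can be taken large. Extend $\alpha$ by such moves until one has been made at a node $\beta$ with $\pi_1(|\beta|)=j$.

*Ensuring $V_i^Z\ne S$.* Let $(\alpha,\theta,m,C)$ be the current condition. We define a computable function $q(x,\beta,n,d)$ and, for each $x$, a process which marks nodes. When the arguments are clear, we write $q$ for this value. In the process for $x$, the *child* of a move $(n,d)$ at $\beta$ is the node $\beta^\frown(n,\theta(\beta,n,q))$. We require that
$$W_q=\begin{cases}W_d^t,&\text{if the child is first marked at stage }t,\\ W_d,&\text{if the child is never marked.}\end{cases}$$
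At stage $t$, mark each node $\beta$ with code at most $t$ for which one of the following holds.

- The number $x$ enters $V_i^\beta$ within $t$ steps.
- There are $m+1$ moves $(n,d)$ at $\beta$, with $n,d\le t$, whose children were marked at earlier stages and whose intervals $I(n,q)$ are pairwise disjoint.

Once a child is marked, the corresponding $W_q$ is an explicitly known finite set. Thus each stage is effective in the values of $q$, and $W_q$ can be enumerated by copying $W_d$ until the child is marked. The Operator Recursion Theorem provides a suitable $q$. The processes do not use $C$.

The set $M$ of all $x$ whose process marks $\alpha$ is c.e. Hence there is some $x\in M\mathbin\triangle S$. We fix such an $x$ and its process.

*Case 1: $x\in M\setminus S$.* Suppose a reachable node $\beta$ was first marked by the second rule. One of the $m+1$ disjoint intervals misses $C(\beta)$. The corresponding move $(n,q)$ is legal and leads to a node marked at an earlier stage. Starting from $\alpha$ and repeating this step, we arrive at a reachable node $\beta$ with $x\in V_i^\beta$. Replace $\alpha$ by $\beta$. This ensures $x\in V_i^Z\setminus S$.

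*Case 2: $x\in S\setminus M$.* Let $\beta$ be a node which is never marked. Consider the intervals $I(n,q)$ of those moves at $\beta$ whose children are eventually marked. They are finite and non-empty, and no $m+1$ of them are pairwise disjoint.

Therefore some set $Q(\beta)$ of at most $m$ numbers meets all of them. To obtain it, repeatedly select the least right endpoint of an interval not yet met. The intervals supplying these endpoints are pairwise disjoint, so the selection ends after at most $m$ steps. For marked nodes, put $Q(\beta)=\emptyset$.

Consider the tuple $(\alpha,\theta',2m,C')$ given by
$$\theta'(\beta,n,d)=\theta(\beta,n,q(x,\beta,n,d)),\qquad C'(\beta)=C(\beta)\cup Q(\beta).$$
We claim that each of its reachable nodes is never marked and is reachable for the old condition. This holds for $\alpha$. Suppose it holds for $\beta$, and let $(n,d)$ be legal at $\beta$ for the new tuple. Since $W_q\subseteq W_d$, we have $I(n,q)\subseteq I(n,d)$. So $I(n,q)$ misses both $C(\beta)$ and $Q(\beta)$. Missing $C(\beta)$ means that $(n,q)$ is legal for the old condition, so the child is reachable for it. Missing $Q(\beta)$ implies that the child is never marked. This proves the claim, and it also gives
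$$W_{\theta'(\beta,n,d)}=W_q=W_d.$$
Thus the new tuple is a condition refining the old one. None of its reachable nodes $\beta$ satisfies $x\in V_i^\beta$, which ensures $x\in S\setminus V_i^Z$.

Treating all $j$ and all $i$ in turn yields an extrapolator $p$ computable in $Z$, where $S$ is not c.e. in $Z$. For the last statement, let $S$ be the complement of the halting problem. ∎

## 4. Conclusion and Future Work

No fixed amount of information on the order of the data suffices for monotone learning, and each additional hypothesis per type adds power. For behaviourally correct learners, the full power is reached exactly when the computable, non-decreasing bound on the width tends to infinity. The obstacle is computational. It disappears when an unbounded finite number of anomalies is tolerated, and an oracle removes it exactly when it computes an extrapolator.

Theorem 6 also separates the explanatory levels, but our simulations converge only semantically. We leave open which oracles make the order dispensable for explanatory monotone learners. We also do not know whether the degrees which compute extrapolators form a class already studied in computability theory.
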